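\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\vx{{\bm{x}}}\def\vy{{\bm{y}}}\def\vz{{\bm{z}}}
\def\mA{{\bm{A}}}\def\mB{{\bm{B}}}\def\mD{{\bm{D}}}\def\mI{{\bm{I}}}
\def\mP{{\bm{P}}}\def\mS{{\bm{S}}}\def\mU{{\bm{U}}}\def\mX{{\bm{X}}}\def\mZ{{\bm{Z}}}
\def\mT{{\bm{\Theta}}}
\def\sR{{\mathbb{R}}}\def\sT{{\mathbb{T}}}\def\sF{{\mathbb{F}}}\def\sZ{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}\def\P{{\mathbb{P}}}
\def\cM{{\mathcal{M}}}\def\cC{{\mathcal{C}}}\def\cB{{\mathcal{B}}}\def\cG{{\mathcal{G}}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wt}{wt}

\title{Coding Theory Proves that Concentrated Vectors\\ Need Not Behave as Mixtures of GAN-data}
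\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The outputs of a generative adversarial net (GAN) are Lipschitz images of Gaussian vectors, and are therefore \textit{concentrated}. This paper addresses the converse: is a concentrated vector of $\sR^p$ always close, at the natural scale $\sqrt p$, to GAN-data or at least to a mixture of GAN-data? The answer is negative for every concentration profile weaker than the Gaussian one, and for the Poincar\'e inequality. For each such profile we build concentrated vectors, with bounded entries and bounded Poincar\'e constant, at Wasserstein distance of order $\sqrt p$ from every mixture of $e^{p/200}$ generators with bounded Lipschitz constants, whatever their latent dimension. For $q$-exponential concentration, $1\le q<2$, a second example defeats Lipschitz constants up to order $p^{(2-q)/4}$. Both bounds hold against all laws with Gaussian concentration, and in that form both orders are optimal. The examples are conditional GANs whose label is hidden by a sparse code.
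\end{abstract}

\section{Introduction}
The analysis of learning algorithms in large dimensions needs a model of data that allows for dependent entries. Seddik, Louart, Tamaazousti and Couillet~\cite{SLTC20} argue for the model of \textit{concentrated} vectors, whose Lipschitz observations have tails of the form $Ce^{-ct^q}$ for some $q>0$. Their argument is that a generator applies Lipschitz layers to Gaussian noise, so that GAN-data are concentrated by construction. They then show that Gram matrices of concentrated vectors have the same spectral behavior as those of Gaussian mixtures.

This leaves open how much larger the model is than the example behind it. Exact representation by a generator is too much to ask: a vector with independent Laplace entries is concentrated, and its tails are not Gaussian. But this defect disappears once the entries are clipped, which moves the vector by a small fraction of its norm $\sqrt p$. We therefore formulate the converse as follows.
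\begin{quote}
\textit{Is every concentrated vector within $\varepsilon\sqrt p$ of the output of a generator whose Lipschitz constant depends on $\varepsilon$ but not on $p$? If not, does a conditional generator with $e^{o(p)}$ classes suffice?}
\end{quote}
The same question can be asked of the Poincar\'e inequality, the usual source of exponential concentration~\cite{GM83}.

On the positive side, a law on the line satisfies a Cheeger inequality exactly when it is a Lipschitz image of the Laplace law~\cite{BH97}. Dimension-free Lipschitz maps from the Gaussian law exist for strongly log-concave targets~\cite{Caf00,KM12} and for various perturbations of them~\cite{FMS24,Ste26}. The architecture is no further obstacle, since norm-constrained networks are dense among Lipschitz maps~\cite{Gou26}. On the negative side, the obstructions we know of come from a heavy tail~\cite{JKYB20}, a large variance or well separated modes~\cite{SDDD22,TLEB26}. Each is witnessed by the law of a single Lipschitz observation. For a concentrated vector every such observation is within $\mathcal O(1)$ of a constant, so these arguments give nothing at the scale $\sqrt p$. To our knowledge, no concentrated vector was known to stay at a distance of order $\sqrt p$ from generators with Lipschitz constants tending to infinity.

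We answer both parts of the question in the negative, for the Poincar\'e inequality and for every tail $e^{-\alpha(t)}$ with $\alpha(t)=o(t^2)$. This includes the model of~\cite{SLTC20} for all $q<2$. The number of classes needed turns out to be exponential in $p$, which is the order needed to list the points of a net. The exactly Gaussian profile $q=2$ is not decided here.

Our construction uses the principle of~\cite{SLTC20} twice. The examples are themselves conditional GANs, so they are concentrated once the label is fixed. We hide the label so well that averaging over it preserves concentration, although distant labels give distant outputs. We then apply the principle to a competing generator: since it is concentrated, each of its classes is stuck near one label.

Several ingredients come from earlier work. The large spectral gap of a cube or torus divided by a code with large dual distance was exploited by Khot and Naor~\cite{KN06}. The stability of concentrated laws under conditioning on few bits underlies the notion of extremality in ergodic theory, see~\cite{Aus18}. We use the locally testable codes of~\cite{DELLM22,PK22} through the embedding of cosets by their syndromes~\cite{GVZ14}, in an argument akin to the robust testing of tensor codes~\cite{DSW06}.

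Section~\ref{sec:2} fixes the notions and records which approximations are always possible. Section~\ref{sec:3} gives the construction and the two theorems. Section~\ref{sec:4} draws consequences for Gram matrices and non-Gaussian latent variables, and Section~\ref{sec:5} concludes. Complete proofs of the theorems are in the appendices.

\textit{Notation:} $\Vert\cdot\Vert$ is the Euclidean norm of vectors and the spectral norm of matrices. Lipschitz constants of functions of matrices refer to the Frobenius norm. $W_1(\mu,\nu)$ is the minimum of $\E\Vert\vx-\vy\Vert$ over couplings of $\mu$ and $\nu$, and the distance to a class of laws is the infimum over the class. We write $\sT=\sR/2\sZ$, with the subgroup $\sF_2=\{0,1\}$, and $|t|$ for the distance from $t\in\sT$ to $0$. The map $\iota(t)=e^{i\pi t}\in\mathbb C=\sR^2$ acts entrywise. The number of nonzero entries of a vector or matrix is $\wt(\cdot)$.

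\section{Basic notions of concentration and generation}\label{sec:2}
We start with the data model, for a general tail.

\begin{definition}[Concentration]
Let $\alpha:[0,\infty)\to[0,\infty)$ be non-decreasing. A family of laws $\mu_p$ on $\sR^p$ is $\alpha$-concentrated if there are $C,c>0$ with the following property. For all $p,n$, for $\mX\in\sR^{p\times n}$ with independent columns of law $\mu_p$, and for every $1$-Lipschitz $f$,
\[
\P\{|f(\mX)-\E f(\mX)|>t\}\le Ce^{-c\alpha(t)}\qquad(t\ge0).
\]
The case $\alpha(t)=t^q$ is called $q$-exponential concentration.
\end{definition}

The last notion is the hypothesis made on each class in~\cite{SLTC20}. A random vector $\vx$ has \textit{Poincar\'e constant} at most $C$ if $\Var f(\vx)\le C\,\E\Vert\nabla f(\vx)\Vert^2$ for all smooth $f$.

We call \textit{$L$-GAN-data} any vector $\cG(\vz)$, where $\vz\sim\mathcal N(0,\mI_d)$, the dimension $d$ is arbitrary and $\cG$ is $L$-Lipschitz.

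\begin{proposition}[GAN-data are concentrated~\cite{Led01,SLTC20}]\label{prop:gan}
If $\vy$ is $L$-GAN-data, then its Poincar\'e constant is at most $L^2$, and
\begin{equation}\label{eq:subg}
\E\, e^{\lambda(f(\vy)-\E f(\vy))}\le e^{\lambda^2L^2/2}\quad\text{for all $\lambda\in\sR$ and all $1$-Lipschitz $f$.}
\end{equation}
\end{proposition}

Our lower bounds use only~(\ref{eq:subg}), so we state them for the following class.

\begin{definition}
$\cM(L,k)$ is the set of mixtures, with arbitrary weights, of at most $k$ laws on $\sR^p$ that satisfy~(\ref{eq:subg}).
\end{definition}

This class contains the output of every conditional GAN with $k$ classes and $L$-Lipschitz generators. By Herbst's argument it also contains the mixtures of $k$ laws with log-Sobolev constant at most $L^2$. The next proposition shows why tails alone do not keep a law away from it.

\begin{proposition}[Clipping]\label{prop:clip}
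Let $\vz\in\sR^d$ have independent entries of density $\frac12e^{-|t|}$. For every $R>0$, $\vz$ can be coupled with $(1+R)$-GAN-data $\vy$ so that $\E\Vert\vz-\vy\Vert^2\le2d\,e^{-R^2/2}$.
\end{proposition}
\begin{proof}
Let $\Phi$ be the distribution function of $Z\sim\mathcal N(0,1)$. Let $T$ be the odd function with $T(t)=-\log(2-2\Phi(t))$ for $t\ge0$. Then $T(Z)$ has the Laplace law and $0\le T'(t)\le1+|t|$. Clip $Z$ to $[-R,R]$ before applying $T$. Given $|Z|>R$, the absolute error is a standard exponential variable, so its mean square is $2\P\{|Z|>R\}\le2e^{-R^2/2}$.
\end{proof}

Two crude approximations are available for every concentrated vector.

\begin{proposition}[Trivial approximations]\label{prop:trivial}
Let $(\mu_p)$ be $q$-exponentially concentrated, $0<q\le2$, and let $\varepsilon>0$. There is $C_\varepsilon$ independent of $p$ such that $\mu_p$ is within $W_1$-distance $\varepsilon\sqrt p$ of both $\cM(0,e^{C_\varepsilon p})$ and $\cM(C_\varepsilon p^{(2-q)/4},1)$.
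\end{proposition}
\begin{proof}
For $\vx\sim\mu_p$ we have $\E\Vert\vx-\E\vx\Vert^2\le C'p$. Project $\vx$ on the ball of center $\E\vx$ and radius $R=2C'\sqrt p/\varepsilon$. This moves it by at most $C'p/R=\varepsilon\sqrt p/2$ on average. Rounding to an $\varepsilon\sqrt p/2$-net of the ball gives the first claim. The projection is $1$-Lipschitz, so it preserves the tail bound. Deviations are now at most $2R$, and $t^q\ge(2R)^{q-2}t^2$ in that range. This Gaussian tail gives~(\ref{eq:subg}) with $L^2=\mathcal O(R^{2-q})$.
\end{proof}

Our theorems show that neither approximation can be improved.

\section{Main Results}\label{sec:3}
\subsection{Conditional GANs with a Hidden Label}
Let $\mD\in\sZ^{m\times m'}$. Denote by $g(\mD)$ the minimum of $\wt(\kappa)$ over the nonzero $\kappa\in\sZ^m$ with $\mD\tp\kappa=0$. Let $\mT$ be a random matrix in $\sT^{m\times\ell}$, and let $\mU$ be independent of it and uniform on $\sT^{m'\times\ell}$. Our examples have the form
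\begin{equation}\label{eq:model}
\vx=\iota(\mT+\mD\mU)\in\mathbb C^{m\times\ell}=\sR^p,\qquad p=2N,\quad N=m\ell .
\end{equation}
Given $\mT$, the vector lies in the compact set
\[
M_{\mT}=\{\iota(\mT+\mD\mU):\mU\in\sT^{m'\times\ell}\},
\]
which we call a \textit{fiber}. The term $\mD\mU$ acts as a mask.

\begin{proposition}[Masking]\label{prop:mask}
Conditionally on $\mT$, the vector $\vx$ is $\pi\Vert\mD\Vert$-GAN-data, and any fewer than $g(\mD)$ of its complex entries are independent and uniform on the circle. In particular, if $g(\mD)\ge3$, then $\E\vx=0$ and $\E\vx\vx\tp=\frac12\mI_p$.
\end{proposition}
\begin{proof}
The $1$-Lipschitz map $2\Phi$ sends $\mathcal N(0,1)$ to the uniform law on $[0,2]$, and $\iota$ is $\pi$-Lipschitz. This gives the first claim. For an integer matrix $\kappa$, the conditional mean of $\prod_{e,j}\vx_{e,j}^{\kappa_{e,j}}$ vanishes unless $\mD\tp\kappa=0$. This is impossible if $0<\wt(\kappa)<g(\mD)$.
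\end{proof}

Sparse codes provide matrices with $\Vert\mD\Vert$ bounded and $g(\mD)$ large. It remains to choose the law of $\mT$.

\subsection{Distance to Mixtures of GAN-data}

\begin{theorem}[Exponentially many classes]\label{thm:A}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\alpha$ be non-decreasing with $\alpha(t)/t^2\to0$ as $t\to\infty$. Along a sequence of dimensions $p\to\infty$, there are laws $\mu_p$ of the form~(\ref{eq:model}), with $g(\mD)\to\infty$, and numbers $L_p\to\infty$ such that:
\begin{enumerate}
\item $(\mu_p)$ is $\alpha$-concentrated, and each $\mu_p$ has Poincar\'e constant at most $288$;
\item $W_1\big(\mu_p,\cM(L_p,e^{p/200})\big)\ge\varepsilon_0\sqrt p$.
\end{enumerate}
\end{theorem}
\begin{proof}[Sketch of proof]
We take for $\mD$ the incidence matrix of an expander with large girth. Each row of $\mT$ is a random word of a good code, plus a small Gaussian noise. The label $\xi$ is the list of these words.

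The mean of an observation given $\xi$ involves only characters whose support contains a cycle of the graph. The noise damps these characters exponentially in the girth, which gives the concentration.

On the other hand, extracting one bit from each word gives a summary of only $m=p/(2\ell)$ bits. Local testability of the code ensures that this summary, up to the mask, can be approximately read from any point close to the fiber. A law satisfying~(\ref{eq:subg}) with $L\ll\sqrt\ell$ must keep every such summary nearly constant. It therefore reaches an exponentially small fraction of the labels. The complete proof is in Appendix~\ref{app:A}.
\end{proof}

The choice $\alpha(t)=t^2/\log(e+t)$ gives one family which is $q$-exponentially concentrated for all $q<2$ at once. Proposition~\ref{prop:trivial} shows that the exponential order of the number of classes is optimal. The condition on $\alpha$ cannot be relaxed to $\alpha(t)=t^2$ either, since $\mu_p$ would then belong to $\cM(L,1)$ for a fixed $L$.

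\subsection{Generators with Large Lipschitz Constants}
In Theorem~\ref{thm:A}, $L_p$ grows slowly. With fewer classes we reach the second bound of Proposition~\ref{prop:trivial}.

\begin{theorem}[Polynomial Lipschitz constants]\label{thm:B}
Let $1\le q<2$. There are $c,C>0$ and, along a sequence of dimensions $p\to\infty$, laws $\mu_p$ of the form~(\ref{eq:model}) with $g(\mD)\ge cp^{q/2}$ such that:
\begin{enumerate}
\item $(\mu_p)$ is $q$-exponentially concentrated, with Poincar\'e constants at most $C$;
\item $W_1\big(\mu_p,\cM(cp^{(2-q)/4},\,e^{cp^{q/2}})\big)\ge\sqrt p/6$;
\item $\mu_p$ is the law of $Cp^{(2-q)/4}$-GAN-data.
\end{enumerate}
\end{theorem}
\begin{proof}[Sketch of proof]
All $\ell$ columns of $\mT$ are now equal to one uniform vector $\theta\in\sT^m$, and $\mD\tp$ is the parity-check matrix of a Gallager code. Repeating $\theta$ multiplies squared gradients by $\ell$, while the mask multiplies the spectral gap by a factor of order $m$. Concentration thus survives for $\ell$ as large as $m^{(2-q)/q}$. Yet $\theta$ is described by $\mathcal O(m)$ bits and moves the fiber by a distance of order $\sqrt{m\ell}$. This forces $L$ to be of order $\sqrt\ell$. The complete proof is in Appendix~\ref{app:B}.
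\end{proof}

All these vectors have norm $\sqrt{p/2}$. So, in Theorem~\ref{thm:B}, the best admissible generator improves on the constant output $0$ by less than a factor of five.

\section{Application to Gram Matrices and Non-Gaussian Latents}\label{sec:4}
The spectrum of the Gram matrix does not see the obstruction.

\begin{corollary}\label{cor:gram}
Let $\mu_p$ be as in Theorem~\ref{thm:A} or~\ref{thm:B}, and let $\mX$ have $n$ independent columns of law $\mu_p$, with $p/n$ tending to a positive limit. Then $\frac1p\mX\tp\mX$ has the same limiting spectral distribution as for $\mathcal N(0,\frac12\mI_p)$ columns. Moreover, all moments of $\mu_p$ of degree less than $g(\mD)$ are those of some $\pi$-GAN-data.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:mask} gives the mean and the covariance. For symmetric $\mA$, the Poincar\'e inequality gives $\Var(\vx\tp\mA\vx)=\mathcal O(p\Vert\mA\Vert^2)$. By the theorem of Bai and Zhou~\cite{BZ08}, a variance $o(p^2)$ for all $\mA$ of bounded norm implies the same limiting spectral distribution as in the Gaussian case. The last claim follows from Proposition~\ref{prop:mask}, by comparison with independent uniform points of the circle.
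\end{proof}

The spectral universality of concentrated vectors thus covers laws that no reasonable generator approaches. Conversely, matching the Gram spectrum, and even all moments up to a degree of order $\sqrt p$, does not certify that a concentrated law is close to GAN-data.

For exponential concentration, one may think that the latent variables should have the Laplace law rather than the Gaussian one, as in the one-dimensional theorem of~\cite{BH97}. This does not restore the converse unless the latent dimension is of order $e^{c\sqrt p}$.

\begin{corollary}\label{cor:laplace}
The laws of Theorem~\ref{thm:B} with $q=1$ satisfy the Cheeger inequality $\E|f-\E f|\le C'\,\E\Vert\nabla f\Vert$ with $C'$ independent of $p$. However, there is $c'>0$ such that, for $p$ large,
\[
W_1\big(\mu_p,\mathrm{law}(\cG(\vz))\big)\ge\sqrt p/7
\]
whenever $\vz\in\sR^d$ has independent Laplace entries and $\cG$ is $L$-Lipschitz with $L\sqrt{\log(2d)}\le c'p^{1/4}$.
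\end{corollary}
\begin{proof}
The law $\mu_p$ is the Haar measure of a subtorus of the product of $N$ circles, which is a compact flat manifold. A smooth function on it extends to $\sR^p$ with zero normal derivative, so the Poincar\'e inequality holds for the intrinsic gradient. On compact manifolds of non-negative Ricci curvature, the Cheeger constant is at least a universal multiple of the square root of the spectral gap~\cite{Led04}. This proves the first claim.

Apply Proposition~\ref{prop:clip} with $R=\sqrt{2\log(2d)}$. It shows that $\cG(\vz)$ is within $W_1$-distance $L=o(\sqrt p)$ of $L(1+R)$-GAN-data. For $c'$ small enough, Theorem~\ref{thm:B} applies to the latter.
\end{proof}

\section{Conclusion}\label{sec:5}
Concentration short of the Gaussian rate is not always Gaussian concentration spoiled by rare events, nor by a hidden variable of small entropy. It can come from a different mechanism, the spectral gap of a quotient by a code, which persists at the scale of the whole vector. As a consequence, concentrated vectors form a much larger model than mixtures of GAN-data, and the trivial approximations of Proposition~\ref{prop:trivial} have the right order. Our lower bounds use nothing about a generator except its Gaussian concentration. Separating the laws with $q=2$ from GAN-data in the same sense, if it is possible, would require a finer property of generators.

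\appendix
\section{Proof of Theorem~\ref{thm:A}}\label{app:A}

\subsection{Setting of the proof}
We rely on two published constructions.

$\bullet$ \textbf{Locally testable codes~\cite{DELLM22,PK22}.} There is an absolute constant $K$ such that, for arbitrarily large $\ell$, some matrix $\mP$ over $\sF_2$ has a kernel $\cC\subset\sF_2^\ell$ of dimension $r\ge\ell/4$ and satisfies
\begin{equation}\label{eq:ltc}
\wt(u)\ge\frac\ell K\quad(u\in\cC\setminus\{0\}),\qquad
\frac1K\min_{u\in\cC}\wt(b-u)\le\wt(\mP b)\le K\wt(b)\quad(b\in\sF_2^\ell).
\end{equation}
The three inequalities express linear distance, soundness, and bounded column weights.

$\bullet$ \textbf{Expanders of large girth~\cite{LPS88}.} There are connected $6$-regular graphs $(V,E)$ of arbitrarily large girth $g$ whose second adjacency eigenvalue is at most $2\sqrt5$. Since $6-2\sqrt5\ge1$, every family $(z_v)_{v\in V}$ in a Euclidean space satisfies
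\[
\frac1{|V|}\sum_{v,v'}\Vert z_v-z_{v'}\Vert^2\le2\sum_{\{v,v'\}\in E}\Vert z_v-z_{v'}\Vert^2 .
\]
In particular, for each such family there is a vertex $v_0$ with
\begin{equation}\label{eq:exp}
\sum_v\Vert z_v-z_{v_0}\Vert^2\le2\sum_{\{v,v'\}\in E}\Vert z_v-z_{v'}\Vert^2 .
\end{equation}

We first fix $\ell$, and then a graph whose girth is large in terms of $\ell$ and $\alpha$. Let $m=|E|$, so that $|V|=m/3$, and assume $m\ge24\ell$. Orient the edges and let $\mD\in\sZ^{E\times V}$ be the incidence matrix: the row of $\mD\mU$ indexed by $e=(v,v')$ is $\mU_v-\mU_{v'}$. Then $\Vert\mD\Vert^2\le12$. Also $g(\mD)=g$, since the support of a nonzero circulation contains a cycle.

Let $\xi$ be uniform on $\cC^E$, viewed as a matrix of $\sT^{m\times\ell}$ with rows $\xi_e\in\cC$. Let $\mZ$ be an independent standard Gaussian matrix. We define $\mu_p$ by~(\ref{eq:model}) with
\[
\mT=\xi+s\mZ,
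\]
where the absolute constant $s\in(0,1]$ is chosen in Section~\ref{sec:body}.

For a linear form $\phi:\cC\to\sF_2$ and $a\in\cC^E$, write $\phi a=(\phi(a_e))_e\in\sF_2^E$. Define the weights modulo the mask
\[
[w]=\min_{b\in\sF_2^V}\wt(w+\mD b)\quad(w\in\sF_2^E),\qquad
\langle a\rangle=2^{-r}\sum_\phi[\phi a]\quad(a\in\cC^E).
\]

\subsection{Basic tools}
The first lemma is the only place where the class $\cM(L,k)$ enters.

\begin{lemma}[Two samples from one class]\label{lem:two}
Let $(\xi,\vx)$ be a random pair, with $\xi$ uniform on a finite abelian group or a torus and $\vx\in\sR^p$ bounded. Let $\nu\in\cM(L,k)$. One can construct two identically distributed triples $(\xi,\vx,\vy)$ and $(\xi',\vx',\vy')$ with $\E\Vert\vx-\vy\Vert=W_1(\mathrm{law}(\vx),\nu)$ such that:
\begin{enumerate}
\item for any $1$-Lipschitz functions $f_1,\dots,f_J$,
\[
\E\max_{j\le J}\big(f_j(\vy')-f_j(\vy)\big)\le2L\sqrt{\log J};
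\]
\item $\P\{\xi-\xi'\in\cB\}\le k\,\P\{\xi\in\cB\}$ for every Borel set $\cB$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I$ be the class of $\vy\sim\nu$. Glue $(\xi,\vx)$ and $(\vy,I)$ along an optimal coupling of $\vx$ and $\vy$. Let $(\xi',\vx',\vy')$ be a conditionally independent copy of $(\xi,\vx,\vy)$ given $I$.

Given $I$, the vectors $\vy$ and $\vy'$ are independent with the same law, which satisfies~(\ref{eq:subg}). Thus $\E e^{\lambda(f_j(\vy')-f_j(\vy))}\le e^{\lambda^2L^2}$. By Jensen's inequality the expected maximum is at most $\lambda^{-1}\log J+\lambda L^2$ for all $\lambda>0$. Optimizing gives the first claim. For the second,
\[
\P\{\xi-\xi'\in\cB\}=\sum_i\int\P\{I=i,\ \xi\in a+\cB\}\,\P\{\xi'\in da\mid I=i\},
\]
and each integrand is at most $\P\{\xi\in a+\cB\}=\P\{\xi\in\cB\}$.
\end{proof}

\begin{lemma}[Separation of the fibers]\label{lem:sep}
There is an absolute constant $K_1\ge1$ such that, for all $\xi,\xi'\in\cC^E$ and all $\phi$,
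\[
\ell\,[\phi(\xi-\xi')]\le K_1\dist(M_\xi,M_{\xi'})^2 .
\]
\end{lemma}
\begin{proof}
In this proof, $C$ denotes absolute constants. Let $a=\xi-\xi'$ and $\Delta=\dist(M_\xi,M_{\xi'})^2$. Since $|\iota(t)-1|\ge|t|$, there is $\mU\in\sT^{V\times\ell}$ with
\[
\sum_{e,j}|(a+\mD\mU)_{e,j}|^2\le\Delta .
\]
We replace $\mU$ first by a binary matrix, and then by a matrix with rows in $\cC$.

Fix a column $j$ and put $z_v=e^{2\pi i\mU_{v,j}}$. The entries of $a$ are integers, so
\[
|z_v-z_{v'}|\le2\pi|(a+\mD\mU)_{e,j}|\qquad\text{for }e=(v,v').
\]
Let $v_0$ be given by~(\ref{eq:exp}). Subtracting a constant from the column does not change $\mD\mU$, so we may assume $z_{v_0}=1$. Let $\mB_{v,j}$ be a point of $\sF_2$ nearest to $\mU_{v,j}$. Then $4|\mU_{v,j}-\mB_{v,j}|\le|z_v-1|$. Summing~(\ref{eq:exp}) over the columns gives $\sum_{v,j}|\mU_{v,j}-\mB_{v,j}|^2\le C\Delta$. By the triangle inequality and the bounded degree,
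\begin{equation}\label{eq:round}
\wt(a+\mD\mB)=\sum_{e,j}|(a+\mD\mB)_{e,j}|^2\le C\Delta .
\end{equation}

Let $b_v\in\sF_2^\ell$ be the rows of $\mB$. Since $\mP a_e=0$, we have
\[
\mP b_v-\mP b_{v'}=\mP(a_e+b_v-b_{v'})\qquad\text{for }e=(v,v').
\]
By~(\ref{eq:ltc}) and~(\ref{eq:round}), the weights of these vectors sum to at most $C\Delta$. Apply~(\ref{eq:exp}) to the syndromes $\mP b_v$, viewed as real $0$--$1$ vectors, whose squared distances are Hamming distances. This gives a vertex $v_1$ with $\sum_v\wt(\mP(b_v-b_{v_1}))\le C\Delta$. By soundness, there are words $u_v\in\cC$ with
\[
\sum_v\wt(b_v-b_{v_1}-u_v)\le C\Delta .
\]
Let $\mS$ be the matrix with rows $u_v$. Together with~(\ref{eq:round}), we get $\wt(a+\mD\mS)\le C\Delta$.

Every row of $a+\mD\mS$ lies in $\cC$. By~(\ref{eq:ltc}), at most $KC\Delta/\ell$ of these rows are nonzero. Hence $\phi a+\mD(\phi(u_v))_v=\phi(a+\mD\mS)$ has weight at most $KC\Delta/\ell$.
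\end{proof}

\begin{lemma}[Small balls]\label{lem:ball}
For $\xi$ uniform on $\cC^E$, $\P\{\langle\xi\rangle\le m/30\}\le e^{-N/96}$.
\end{lemma}
\begin{proof}
Suppose $\langle\xi\rangle\le m/30$. By Markov's inequality, at least two thirds of the forms $\phi$ satisfy $[\phi\xi]\le m/10$. A proper subspace contains at most half of the forms. So some basis $\phi_1,\dots,\phi_r$ of the dual of $\cC$ satisfies $[\phi_i\xi]\le m/10$ for all $i$.

For a fixed basis, the vectors $\phi_i\xi$ are independent and uniform on $\sF_2^E$. For $w$ uniform, Hoeffding's inequality and a union bound over $b\in\sF_2^V$ give
\[
\P\{[w]\le m/10\}\le2^{m/3}e^{-0.32m}\le e^{-m/12}.
\]
There are at most $2^{r^2}\le e^{rm/24}$ bases, since $r\le\ell\le m/24$. The probability is therefore at most $e^{-rm/24}\le e^{-N/96}$.
\end{proof}

\begin{lemma}[The label is hidden]\label{lem:hide}
There is $\rho<1$, depending only on $\cC$ and $s$, with the following property. On any graph of girth at least $g$, connected or not, and for any bounded measurable $f$, the function $h(\xi)=\E[f(\vx)\mid\xi]$ satisfies
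\[
\Var h\le\rho^{2g}\Var f(\vx).
\]
\end{lemma}
\begin{proof}
Let $\rho$ be the maximum of $\Vert\E[\chi(\xi_e)\mid\mT_e]\Vert_{L^2}$ over the nontrivial characters $\chi:\cC\to\{\pm1\}$. The noise has a positive density on $\sT^\ell$. Thus the law of $\xi_e$ given $\mT_e$ charges every word, and $\rho<1$.

Assume $\E f(\vx)=0$. Expand $h=\sum_{\chi\ne1}\hat h(\chi)\chi$ over the characters $\chi=\prod_e\chi_e$ of $\cC^E$. Adding a word of $\cC$ to one row of $\mU$ preserves the law of $\mU$. So $h$ is unchanged when the same word is added on all the edges at a vertex. It follows that $\hat h(\chi)\ne0$ implies $\prod_{e\ni v}\chi_e=1$ for all $v$. The nonempty set of edges $\{e:\chi_e\ne1\}$ then has no vertex of degree one. It contains a cycle, hence at least $g$ edges.

Put $\tilde\chi(\mT)=\E[\chi(\xi)\mid\mT]$. The rows are independent, so $\Vert\tilde\chi\Vert_{L^2}\le\rho^g$ whenever $\hat h(\chi)\ne0$. For $a\in\cC^E$, the pair $(\xi+a,\mT+a)$ has the law of $(\xi,\mT)$. Hence the law of $\mT$ is invariant under translation by $a$, and $\tilde\chi(\mT+a)=\chi(a)\tilde\chi(\mT)$. The functions $\tilde\chi$ are therefore orthogonal, and
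\[
\Vert\E[h\mid\mT]\Vert_{L^2}\le\rho^g\Vert h\Vert_{L^2}.
\]
Finally, $\vx$ and $\xi$ are independent given $\mT$, so
\[
\Vert h\Vert_{L^2}^2=\E[f(\vx)h(\xi)]=\E\big[f(\vx)\,\E[h\mid\mT]\big]\le\rho^g\Vert f(\vx)\Vert_{L^2}\Vert h\Vert_{L^2}.\qedhere
\]
\end{proof}

\subsection{Main body of the proof}\label{sec:body}
\begin{proof}[Proof of Theorem~\ref{thm:A}]
Set
\[
\varepsilon=\frac1{360\sqrt{K_1}},\qquad s=\frac\varepsilon\pi,\qquad L_p=\varepsilon\sqrt\ell,\qquad\varepsilon_0=\frac\varepsilon{\sqrt2}.
\]

\textit{First step: concentration.} A matrix of $n$ independent copies of $\vx$ is given by the same construction on $n$ disjoint copies of the graph. This step uses only the degree and the girth, so it suffices to treat $n=1$.

Given $\xi$, the vector $\vx$ is a function of $(\mZ,\mU)$ with Lipschitz constant at most $\pi\sqrt{s^2+12}\le12$. As in Proposition~\ref{prop:mask}, it is then $12$-GAN-data. By Lemma~\ref{lem:hide},
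\[
\Var f\le\E\Var(f\mid\xi)+\rho^{2g}\Var f .
\]
If $\rho^{2g}\le1/2$, Proposition~\ref{prop:gan} shows that the Poincar\'e constant is at most $288$, and likewise that $\Var f\le288$ for every $1$-Lipschitz $f$. Fix such an $f$.

For large deviations we use a crude bound. The uniform law on $\sT^\ell$ satisfies a log-Sobolev inequality. The density of a row of $\mT$ is bounded above and below by positive constants depending only on $\ell$. By the Holley--Stroock perturbation lemma, tensorization and Herbst's argument~\cite[Chapter~5]{Led01}, applied to the $12$-Lipschitz map $(\mT,\mU)\mapsto f(\vx)$, there is $\Lambda_\ell$ independent of the graph such that
\[
\P\{|f-\E f|>t\}\le2e^{-t^2/\Lambda_\ell}.
\]
Choose $t_\ell\ge1$ such that $\alpha(t)\le t^2/\Lambda_\ell$ for $t\ge t_\ell$. Then choose the girth so large that $1152\rho^{2g}\le e^{-t_\ell^2}$. This also ensures $\rho^{2g}\le1/2$.

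For $1\le t\le t_\ell$, apply Proposition~\ref{prop:gan} to $f-h$ conditionally on $\xi$, and Chebyshev's inequality to $h$:
\[
\P\{|f-\E f|>t\}\le2e^{-t^2/1152}+\frac{4\cdot288\rho^{2g}}{t^2}\le3e^{-t^2/1152}.
\]
The last bound is trivial for $t<1$. For all $t\ge0$ we thus have
\[
\P\{|f-\E f|>t\}\le3e^{-t^2/1152}+2e^{-\alpha(t)}\le C_\alpha e^{-\alpha(t)},
\]
where $C_\alpha$ depends on $\alpha$ only.

\textit{Second step: distance to mixtures.} Suppose that some $\nu\in\cM(L_p,k)$ satisfies $W_1(\mu_p,\nu)\le\varepsilon\sqrt N$. Take the triples of Lemma~\ref{lem:two}. Removing the noise gives $\E\dist(\vx,M_\xi)\le\pi s\sqrt N=\varepsilon\sqrt N$. Hence
\begin{equation}\label{eq:near}
\E\dist(\vy,M_\xi)=\E\dist(\vy',M_{\xi'})\le2\varepsilon\sqrt N .
\end{equation}

Fix $\phi\ne0$. For $w\in\sF_2^E$, let $f_w$ be the distance to the union of the fibers $M_a$ over the $a\in\cC^E$ with $\phi a=w$. There are $2^m$ such functions, all $1$-Lipschitz, and $f_{\phi\xi}(\vy)\le\dist(\vy,M_\xi)$. The first part of Lemma~\ref{lem:two} gives
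\[
\E f_{\phi\xi}(\vy')\le2\varepsilon\sqrt N+2L_p\sqrt m=4\varepsilon\sqrt N .
\]
Let $a$ attain the distance $f_{\phi\xi}(\vy')$. Then $\phi a=\phi\xi$ and
\[
\dist(M_a,M_{\xi'})\le f_{\phi\xi}(\vy')+\dist(\vy',M_{\xi'}).
\]
Lemma~\ref{lem:sep} and~(\ref{eq:near}) now yield
\[
\E\sqrt{[\phi(\xi-\xi')]}\le\sqrt{K_1/\ell}\cdot6\varepsilon\sqrt N=\frac{\sqrt m}{60}.
\]
Since $[\,\cdot\,]\le m$, it follows that $\E[\phi(\xi-\xi')]\le m/60$. This also holds for $\phi=0$. Averaging over $\phi$ and using Markov's inequality,
\[
\P\{\langle\xi-\xi'\rangle\le m/30\}\ge\tfrac12 .
\]

By the second part of Lemma~\ref{lem:two} and by Lemma~\ref{lem:ball}, this probability is at most $ke^{-N/96}$. So $k\ge\frac12e^{p/192}$, which exceeds $e^{p/200}$ for $p$ large. Letting $\ell\to\infty$ along the available code lengths completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:B}}\label{app:B}
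\begin{proof}
By Gallager's theorem~\cite[Chapter~2]{Gal63}, there is $\delta>0$ such that the following holds for arbitrarily large multiples $m$ of $300$. There is a $0$--$1$ matrix of size $\frac m{100}\times m$, with $3$ ones per column and $300$ per row, whose kernel over $\sF_2$ has minimum weight at least $\delta m$. Let $\mD$ be its transpose. Then $\Vert\mD\Vert\le\sqrt{3\cdot300}=30$. Moreover $g(\mD)\ge\delta m$: divide an integer vector of the kernel by the greatest common divisor of its entries, and reduce it modulo $2$.

Let $\ell=\lfloor m^{(2-q)/q}\rfloor\le m$. Then $m$ is of order $p^{q/2}$ and $\sqrt\ell$ is of order $p^{(2-q)/4}$. Let all the columns of $\mT$ be equal to one vector $\theta$, uniform on $\sT^m$, and write $M_\theta$ for the fiber. The map $(\theta,\mU)\mapsto\vx$ is $\pi\sqrt{\ell+900}$-Lipschitz. This proves the third claim.

\textit{First step: concentration.} Taking $n$ independent copies of $\vx$ amounts to replacing $\mD$ by a block-diagonal matrix with the same norm and the same $g(\mD)$. This step uses only those two quantities, so again it suffices to treat $n=1$.

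Let $h(\theta)=\E[f(\vx)\mid\theta]$. This function is invariant under $\theta\mapsto\theta+\mD u$ for all $u\in\sT^{m/100}$. The Fourier series of a Lipschitz function $H$ with this invariance contains only the characters $e^{i\pi\kappa\tp\theta}$ with $\mD\tp\kappa=0$. For those with $\kappa\ne0$ we have $\Vert\kappa\Vert^2\ge\delta m$. Hence
\begin{equation}\label{eq:gap}
\Var H\le\frac1{\pi^2\delta m}\,\E\Vert\nabla H\Vert^2 .
\end{equation}
For smooth $f$ we have $\Vert\nabla h\Vert^2\le\pi^2\ell\,\E[\Vert\nabla f\Vert^2\mid\theta]$. Together with Propositions~\ref{prop:gan} and~\ref{prop:mask}, this bounds the Poincar\'e constant by $900\pi^2+1/\delta$.

Now let $f$ be $1$-Lipschitz with $\E f(\vx)=0$, so that $h$ is $\pi\sqrt\ell$-Lipschitz. Put $\beta^2=\ell/(\delta m)$ and $\psi(\lambda)=\E e^{\lambda h}$. Following~\cite{AS94}, apply~(\ref{eq:gap}) to the invariant function $e^{\lambda h/2}$. This gives
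\[
(1-\lambda^2\beta^2/4)\,\psi(\lambda)\le\psi(\lambda/2)^2 .
\]
Since $h$ is bounded and centered, $\psi(2^{-i}\lambda)^{2^i}\to1$. Iterating, we obtain
\[
\psi(\pm1/\beta)\le\prod_{i\ge0}(1-4^{-i-1})^{-2^i}\le3 .
\]
The variable $h(\theta)$ is also $\pi\sqrt\ell$-GAN-data. Combining the two bounds,
\[
\P\{|h|>t\}\le6\exp\Big(-\max\Big\{\frac t\beta,\ \frac{t^2}{2\pi^2\ell}\Big\}\Big).
\]
The maximum is at least the geometric mean with weights $2-q$ and $q-1$. This mean equals $c_1t^q\,m^{(2-q)/2}\ell^{-q/2}\ge c_1t^q$, with $c_1>0$ depending only on $q$ and $\delta$. Given $\theta$, the variable $f-h$ has a Gaussian tail with an absolute constant, by Propositions~\ref{prop:gan} and~\ref{prop:mask}. The first claim follows.

\textit{Second step: distance to mixtures.} Consider the grid of $100$ equally spaced points of $\sT$. Rounding to it moves a point by at most $1/100$. Let $H_0=\iota(\mD\,\sT^{m/100})\subset\mathbb C^m$. The columns of $\mU$ can be optimized separately, so
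\[
\dist(M_\theta,M_{\theta'})=\sqrt\ell\,\dist\big(\iota(\theta-\theta'),H_0\big).
\]
Each row of $\mD$ has three ones. So every point of $H_0$ is within $\frac{3\pi}{100}\sqrt m<0.1\sqrt m$ of one of the at most $100^{m/100}$ images of grid points. For a fixed $\theta_0$,
\[
\Vert\iota(\theta)-\iota(\theta_0)\Vert^2=2m-2\sum_e\cos\pi(\theta-\theta_0)_e ,
\]
and Hoeffding's inequality shows that this is at most $m$ with probability at most $e^{-m/8}$. Therefore the set $\cB=\{\theta:\dist(\iota(\theta),H_0)<0.9\sqrt m\}$ has measure at most $100^{m/100}e^{-m/8}\le e^{-0.078m}$.

Let $\nu\in\cM(L,k)$ with $L=\sqrt\ell/20$ and $k\le e^{m/20}$. Put $W=W_1(\mu_p,\nu)$, and take the triples of Lemma~\ref{lem:two} with the label $\theta$. The second part of the lemma gives $\P\{\theta-\theta'\in\cB\}\le e^{-0.028m}\le0.1$. Hence
\begin{equation}\label{eq:low}
\E\dist(M_\theta,M_{\theta'})\ge0.81\sqrt N .
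\end{equation}

For each of the $100^m$ grid points $w\in\sT^m$, let $f_w=\dist(\cdot,M_w)$. If $w$ is the rounding of $\theta$, then $f_w$ and $\dist(\cdot,M_\theta)$ differ by at most $\frac\pi{100}\sqrt N$ everywhere. Since $\vx\in M_\theta$ and $\vx'\in M_{\theta'}$,
\begin{align*}
\dist(M_\theta,M_{\theta'})&\le\dist(\vy',M_\theta)+\Vert\vx'-\vy'\Vert\\
&\le\Vert\vx-\vy\Vert+\Vert\vx'-\vy'\Vert+\frac{2\pi}{100}\sqrt N+\max_w\big(f_w(\vy')-f_w(\vy)\big).
\end{align*}
By the first part of Lemma~\ref{lem:two}, the last term has mean at most
\[
2L\sqrt{m\log100}\le0.22\sqrt N .
\]
Comparing with~(\ref{eq:low}), we get $2W\ge(0.81-0.07-0.22)\sqrt N$. Thus $W\ge0.26\sqrt{p/2}\ge\sqrt p/6$, which is the second claim.
\end{proof}

\end{document}
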